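\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimizing Dynamic Regret on Every Interval\\ with Sharp Constants and Constant Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic regret and adaptive regret can be controlled together by bounding the dynamic regret on every interval. The known algorithms that do so take at least logarithmically more time than gradient descent, and their guarantees are loose by constant or logarithmic factors. We give an algorithm that does not need the horizon and runs in $O(d)$ amortized time per round in dimension $d$, plus one gradient query and one projection. On a ball of diameter $D$ with $G$-Lipschitz convex losses, its regret on any interval of length $n$ ending at time $s$, against any comparators of path-length $P$, is at most
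\[
(1+\varepsilon)\big(GD\sqrt{n\ln(s/n)}+G\sqrt{DPn}\big)+O_\varepsilon\big(GD\sqrt n+GD\ln(s/n)+GP\big).
\]
We prove that neither leading constant can be lowered below one. The result extends to general domains. It also holds with gradient variation in place of time, and the only logarithm is then that of the ratio between the total variation so far and the variation on the interval.
\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks $w_t$ from a convex set $\Omega\subseteq\mathbb R^d$ in round $t$, and then pays $f_t(w_t)$ for a convex function $f_t$ chosen by an adversary. Two criteria are commonly used when the environment changes. Dynamic regret lets the comparator move \citep{Zinkevich03}, and strongly adaptive regret evaluates the learner on every window of time \citep{Daniely15}. Both are special cases of the \emph{interval dynamic regret}
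\[
\Reg_I=\sum_{t=r}^s\big(f_t(w_t)-f_t(u_t)\big),\qquad I=[r,s],\quad u_r,\dots,u_s\in\Omega .
\]
We write $n=|I|$, and $P_I=\sum_{t=r}^{s-1}\|u_{t+1}-u_t\|$ for the path-length. All norms are Euclidean.

\citet{Zhang20} showed that one algorithm can attain $\Reg_I=O(\sqrt{n(\log s+P_I)})$ on all intervals, using $O(\log^2 T)$ copies of online gradient descent (OGD) at a time over $T$ rounds. For a known horizon, \citet{Aggarwal26} reduced the logarithm to $1+\log(T/n)$. Data-dependent bounds, with further logarithmic factors, are due to \citet{Cutkosky20}, \citet{Zhao22} and \citet{Xie26}. All these methods update at least logarithmically many experts per round in the worst case. \citet{Lu22} single out this overhead as the main open problem in the area, and reduce it to order $\log\log T$ at a polynomial cost in regret.

This paper improves the running time and the regret with a single algorithm.
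\begin{itemize}
\item \textbf{Constant overhead.} It attains $O(\sqrt{n(1+P_I+\log(s/n))})$ on every interval. It uses $O(dT)$ arithmetic operations in $T$ rounds, plus one gradient and one projection per round. To our knowledge, this running time was not known even for near-optimal strongly adaptive regret alone, or for optimal dynamic regret alone with unknown path-length.
\item \textbf{Sharp constants.} Up to a factor arbitrarily close to one, the leading terms of its regret are $GD\sqrt{n\ln(s/n)}$ and, on centrally symmetric domains, $G\sqrt{DP_In}$. We prove a matching lower bound for each, including the constant.
\item \textbf{Data-dependent bounds without extra logarithms.} The quantities $n$ and $s$ can be replaced by the squared gradient norms, or the gradient variation, accumulated on $I$ and on $[1,s]$. Thus no logarithm remains on an interval that carries a constant fraction of the total so far.
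\end{itemize}

We keep logarithmically many experts, but update those of scale $k$ only once in $2^k$ rounds. Ordinarily such delays damage the regret. We cancel the damage with a correction that is linear in the gradients received since the last update. Each prediction is then an affine function of the running gradient sum, with a scalar slope. Mixtures of such functions have the same form, so the whole ensemble can be evaluated in $O(d)$ time without visiting its members.

\section{Related Work}
We summarize the closest results, and then the techniques that we borrow.

\subsection{Dynamic Regret}
\citet{Zinkevich03} bounded the dynamic regret of OGD in terms of the path-length $P$. \citet{Zhang18} showed that the minimax order is $\sqrt{T(1+P)}$, and attained it without knowing $P$ by aggregating $O(\log T)$ step sizes. \citet{Qiu26} report $O(d\log T)$ per round as the best known cost of obtaining this dependence on $P$. \citet{Pasteris24} obtain the optimal switching regret for all segmentations of the horizon at once. That is a different guarantee, which we do not claim.

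\subsection{Adaptive Regret}
Adaptive regret goes back to \citet{Hazan09}. For convex losses, \citet{Daniely15} obtained $O(\sqrt n\log T)$ on every interval, and \citet{Jun17} obtained $O(\sqrt{n\log T})$. Both use $O(\log T)$ experts per round. \citet{Lu22} use $O(\varepsilon^{-1}\log\log T)$ experts and obtain $O(n^{(1+\varepsilon)/2}\sqrt{\log T})$. They also show that their recursion cannot go below a doubly logarithmic number of experts. This does not affect our method, which reduces the frequency of updates rather than the number of experts.

\subsection{Dynamic Regret on Every Interval}
Besides the bound of \citet{Zhang20}, \citet{Cutkosky20} gave an interval bound with leading term $\widetilde O(\sqrt{(1+P_I)\sum_{t\in I}\|\nabla f_t(w_t)\|^2})$. \citet{Zhao22} obtained small-loss bounds with one projection onto $\Omega$ per round, while still updating all active experts. \citet{Xie26} obtained $\widetilde O(\sqrt{(X_I+P_I)(1+P_I)})$, where $X_I$ is the smaller of the gradient variation and the comparator loss on $I$. For a fixed comparator their bound is $O(\sqrt{X_I\log F_I\log F_{[1,T]}})$, where $F$ denotes the loss of the best fixed point. They also treat unknown Lipschitz and smoothness constants, which we do not.

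The worst-case \emph{order} $\sqrt{n(1+P_I+\log(T/n))}$ is the noiseless case of a theorem of \citet{Aggarwal26}, whose algorithm uses $O(\log T)$ projections per round. That paper also shows, by a change of measure, that the logarithm in its noise term is necessary up to a constant. Our first lower bound is a change of measure of the same kind, carried out with the exact constant.

Several ingredients of our method are known. Combiners that lose almost nothing to one of two inputs appear in \citet{EvenDar08}, \citet{Kapralov11} and \citet{Sani14}. Chaining them across time scales is due to \citet{Kapralov11} and \citet{Daniely19}, and \citet{Zhang22} applied such a chain to OGD experts. Our weight update is a variant of Prod \citep{CesaBianchi07}, analyzed with a shifted entropy of the kind used by \citet{Jacobsen22}. Hints come from \citet{Chiang12} and \citet{Rakhlin13}. Our projection step is a variant of the constraint reductions of \citet{Cutkosky18} and \citet{Cutkosky19}. What we add is the corrected lazy update, its affine implementation, and a tuning that loses nothing in the leading terms.

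\section{Our Method}
We describe the algorithm, state its guarantees, and then give lower bounds.

\begin{ass}\label{ass:G}
Each $f_t$ is convex, and $\|\nabla f_t(w)\|\le G$ on $\Omega$ for a known $G$. Before playing, the learner receives a hint $m_t$ with $\|m_t\|\le G$.
\end{ass}
\begin{ass}\label{ass:D}
The set $\Omega$ is closed and convex and contains $0$. The learner is given a closed convex set $\K\supseteq\Omega$ of diameter $D\in(0,\infty)$. We put $R=\max_{x\in\K}\|x\|$, so that $D/2\le R\le D$.
\end{ass}
Subgradients may be used for $\nabla f_t$, and $m_t=0$ gives the usual protocol. The choice $\K=\Omega$ gives the best constants. Taking $\K$ to be the smallest ball around $0$ that contains $\Omega$ at most doubles $D$, and projections onto $\K$ then cost $O(d)$. If $\K=-\K$, then $2R=D$.

\subsection{The Algorithm}
The algorithm is described in units where $G=D=1$. In general it is run on the losses $w\mapsto f_t(Dw)/(GD)$ over $\Omega/D$, with hints $m_t/G$.

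\paragraph{Levels.} Fix $\delta\in(0,1/10]$ and let
\[
\zeta=1+3\delta,\quad \ell=\lceil\log_\zeta(4/\delta)\rceil,\quad M=(\ell+1)^2,\quad \gamma=\frac{\delta}{16M},\quad \Gamma=\{\gamma\zeta^{-j}:j=0,\dots,\ell\}.
\]
For each integer $k\ge0$ and each pair $(\lambda',\eta')\in\Gamma^2$ there is a \emph{level} of scale $k$, with
\[
\text{batch length } B=2^k,\qquad \text{mixing rate }\lambda=4^{-k}\lambda',\qquad \text{step size }\eta=4^{-k}\eta'.
\]
Number the levels $i=1,2,\dots$ in nondecreasing order of scale. We omit the subscript $i$ when the level is clear. Each level divides time into consecutive batches of $B$ rounds. It is dormant in its first batch and active afterwards. The batches of different levels are nested.

The levels receive surrogate gradients $g_t$ and surrogate hints $h_t$, defined in \eqref{eq:surrogate} below. With $[x]_+=\max\{x,0\}$, let
\[
S_t=\sum_{j\le t}g_j,\qquad v_t=\big[\|g_t-h_t\|^2-\|h_t\|^2\big]_+,\qquad g_J=\sum_{t\in J}g_t,\qquad V_J=\sum_{t\in J}v_t .
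\]

\paragraph{One level.} A dormant level predicts $y_{t,i}=0$. An active level holds a point $\hat x\in\K$ and a weight $p\in[0,1]$, both initially zero. During an active batch $J=[\tau+1,\tau+B]$ these stay fixed, as do
\begin{equation}\label{eq:eps}
\epsilon=\delta\,\big(1+\lambda^2V_{[1,\tau]}\big)^{-(1+\delta)/2},\qquad \beta=\zeta^3\lambda(p+\epsilon).
\end{equation}
For $t\in J$, define
\begin{equation}\label{eq:pred}
c_t=S_{t-1}-S_\tau+h_t,\qquad x_{t,i}=\hat x-\eta c_t,\qquad y_{t,i}=(1-p)\,y_{t,i+1}+p\,x_{t,i}-\beta c_t .
\end{equation}
So level $i$ mixes its own gradient descent expert $x_{t,i}$ with the prediction of the next level. The term $-\beta c_t$ compensates for keeping $p$ frozen. At the end of the batch, with
\[
Q=\sum_{t\in J}\ip{g_t}{c_t},\qquad \rho=\sum_{t\in J}\ip{g_t}{y_{t,i+1}-x_{t,i}},
\]
and with $\Pi$ denoting Euclidean projection, the level updates
\begin{equation}\label{eq:update}
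\hat x\leftarrow\Pi_\K[\hat x-\eta g_J],\qquad
p\leftarrow\Pi_{[0,1]}\big[(p+\epsilon)(1+\lambda\rho+\zeta^3\lambda^2Q)-\epsilon\big].
\end{equation}

\paragraph{Affine representation.} The vectors in \eqref{eq:pred} are never computed. By downward induction from the first dormant level,
\[
y_{t,i}=a_i-b_i(S_{t-1}+h_t),
\]
where $(a_i,b_i)=(0,0)$ for a dormant level, and for an active level
\begin{equation}\label{eq:ab}
a_i=(1-p)a_{i+1}+p\hat x+(p\eta+\beta)S_\tau,\qquad b_i=(1-p)b_{i+1}+p\eta+\beta .
\end{equation}
Because batches are nested, $(a_i,b_i)$ and $(a_{i+1},b_{i+1})$ are constant during each batch of level $i$. In terms of the running scalar $A_t=\sum_{j\le t}\ip{g_j}{S_{j-1}+h_j}$, we therefore have
\begin{equation}\label{eq:fast}
\begin{gathered}
g_J=S_{\tau+B}-S_\tau,\qquad Q=A_{\tau+B}-A_\tau-\ip{g_J}{S_\tau},\\
\rho=\ip{g_J}{a_{i+1}-b_{i+1}S_\tau-\hat x}-(b_{i+1}-\eta)Q .
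\end{gathered}
\end{equation}

\paragraph{The decision.} In round $t$, let $z_t=a_1-b_1S_{t-1}$. The hint is allowed to depend on $z_t$. Set
\begin{equation}\label{eq:play}
w_t=\Pi_\Omega[z_t-b_1m_t],\qquad e_t=z_t-b_1m_t-w_t,\qquad \nu_t=\frac{e_t}{\max\{b_1,\|e_t\|\}},
\end{equation}
with $\nu_t=0$ if $e_t=0$. The surrogates are
\begin{equation}\label{eq:surrogate}
h_t=m_t+\nu_t,\qquad g_t=\nabla f_t(w_t)+\nu_t .
\end{equation}
Note that $\|g_t\|\le2$, $\|h_t\|\le2$ and $v_t\le4$. Algorithm~\ref{alg} puts these steps in order.

\begin{algorithm}[t]
\caption{Lazy Affine Cascade (LAC)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $S_0=0$ and $A_0=0$. A level that has not been created has $(a_i,b_i)=(0,0)$.
\FOR{$t=1,2,\dots$}
\STATE Compute $z_t$, receive $m_t$, and play $w_t$ from \eqref{eq:play}.
\STATE Form $g_t$ and $h_t$ by \eqref{eq:surrogate}. Update $S_t$, $A_t$ and $V_{[1,t]}$.
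\STATE For each level with $B_i\mid t$ and $B_i<t$, evaluate \eqref{eq:fast} and apply \eqref{eq:update}.
\STATE Create each level with $B_i=t$, setting $\hat x=0$ and $p=0$.
\STATE For each level with $B_i\mid t$, in decreasing order of $i$: set $\tau=t$, store $S_t$ and $A_t$, and recompute \eqref{eq:eps} and \eqref{eq:ab}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bounds}
We state the results in the original units. There $v_t$ is $G^2$ times its normalized value, so
\begin{equation}\label{eq:v}
v_t\le\|\nabla f_t(w_t)-m_t\|^2 .
\end{equation}
Let $\Lin_I=\sum_{t\in I}\ip{\nabla f_t(w_t)}{w_t-u_t}$. By convexity, $\Reg_I\le\Lin_I$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:G} and~\ref{ass:D}, LAC has the following properties, where $C_\delta$ depends only on $\delta$.

(a) For every interval $I=[r,s]$, all comparators $u_r,\dots,u_s\in\Omega$, and all numbers $V\ge\max\{G^2,V_I\}$ and $W\ge\max\{V,V_{[1,s]}\}$,
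\[
\Lin_I\le(1+3\delta)^8\left(D\sqrt{V\ln\frac WV}+\sqrt{2RP_IV}\right)+C_\delta\left(D\sqrt V+GD\ln\frac WV+GP_I\right).
\]

(b) For every $T$, the first $T$ rounds use $T$ gradient queries, $T$ projections onto $\Omega$, at most $2MT$ projections onto $\K$, and $O(MdT)$ other operations, counting a scalar power as one operation. The memory is $O(Md\log(2T))$ numbers.
\end{thm}

The first consequence is a worst-case bound.

\begin{cor}\label{cor:worst}
With $m_t=0$, on every interval $I=[r,s]$ of length $n$,
\[
\Reg_I\le(1+3\delta)^8\left(GD\sqrt{n\ln\frac sn}+G\sqrt{2RP_In}\right)+C_\delta\,GD\left(\sqrt n+\ln\frac sn+\frac{P_I}D\right).
\]
For fixed $\delta$ and arbitrary hints, $\Reg_I=O\big(GD\sqrt{n(1+\ln(s/n)+P_I/D)}\big)$.
\end{cor}

\noindent\textbf{Remark:} Take $\delta=1/10$ and let $\K$ be a ball. Then LAC improves the bound of \citet{Zhang20} at the amortized cost of OGD, up to an absolute constant factor. This factor is large ($M=256$) and we have not optimized it, so the gain in time is asymptotic. The term with $C_\delta$ is of lower order whenever $\ln(s/n)+P_I/D$ tends to infinity and is $o(n)$.

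\medskip
For smooth losses, let $f_0=0$ and $\Delta_t=\sup_{w\in\Omega}\|\nabla f_t(w)-\nabla f_{t-1}(w)\|$, and define the gradient variation $E_I=G^2+\sum_{t\in I}\Delta_t^2$.

\begin{cor}\label{cor:smooth}
Suppose each $\nabla f_t$ is $H$-Lipschitz on $\Omega$. In this statement $O(\cdot)$ hides dependence on $G,D,H,\delta$ only.

(a) Enlarge $G$ if necessary so that $G\ge HD$, and use $m_t=\nabla f_{t-1}(\Pi_\Omega[z_t])$, at the cost of one more gradient and projection per round. Then Theorem~\ref{thm:main}(a) holds with $V=\zeta E_I$ and $W=\zeta E_{[1,s]}$. In particular,
\[
\Reg_I=O\big(\sqrt{\Lambda E_I}+\Lambda\big),\qquad \Lambda=1+P_I+\ln\big(E_{[1,s]}/E_I\big).
\]

(b) Suppose each $f_t$ is nonnegative, convex and $H$-smooth on $\mathbb R^d$. Use $m_1=0$ and $m_t=\nabla f_{t-1}(w_{t-1})$, which needs no additional query. Let $X=\min\{E_I,\,1+\sum_{t\in I}f_t(u_t)\}$ and $F=1+\min_{u\in\Omega}\sum_{t\le s}f_t(u)$. Then
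\[
\Reg_I=O\big(\sqrt{\Lambda X}+\Lambda\big),\qquad \Lambda=1+P_I+\ln(1+F/X).
\]
\end{cor}

\noindent\textbf{Remark:} The leading term of \citet{Xie26} contains a product of two logarithms. Here it contains the logarithm of a single ratio, which is added to $P_I$.

\subsection{Lower Bounds}
In the next theorem the algorithm may be randomized and may know all parameters.

\begin{thm}\label{thm:lower}
Let $\Omega$ be any compact convex set of diameter $D$, and consider linear losses with gradients of norm at most $G$.

(a) Let $L=\ln(T/n)\to\infty$ with $L=o(n)$. Suppose an algorithm has expected static regret at most $\alpha GD\sqrt T$ on $[1,T]$ for all loss sequences, where $\alpha\ge1$ and $\ln\alpha=o(L)$. Then for some loss sequence, some interval $I\subseteq[1,T]$ of length $n$, and some fixed comparator,
\[
\E\,\Reg_I\ge(1-o(1))\,GD\sqrt{n\ln(T/n)} .
\]

(b) Let $P/D\to\infty$ with $P/D=o(n)$. For every algorithm and every interval $I$ of length $n$, there are losses and comparators with $P_I\le P$ such that
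\[
\E\,\Reg_I\ge(1-o(1))\,G\sqrt{DPn} .
\]
\end{thm}

\noindent\textbf{Remark:} By Corollary~\ref{cor:worst}, LAC meets the hypothesis of (a) with a constant $\alpha$. Take $\K=\Omega$ and $\delta$ small. Then the coefficient of $\sqrt{n\ln(s/n)}$ is optimal on every domain, and the coefficient of $\sqrt{P_In}$ is optimal on every domain with $\Omega=-\Omega$, in both cases up to a factor arbitrarily close to one.

\section{Analysis}
Except in the proofs of the corollaries, we take $G=D=1$. The letter $C$ denotes constants that depend only on $\delta$.

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with (b). A level of scale $k$ is visited $\lfloor T/2^k\rfloor$ times, so there are at most $M\sum_kT2^{-k}=2MT$ visits. The levels visited in a round form an initial segment of the list. By \eqref{eq:eps} and \eqref{eq:update}--\eqref{eq:fast}, a visit costs $O(d)$ operations and at most one projection onto $\K$. Only the levels with $2^k\le T$ have been created, and each stores $O(d)$ numbers.

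For (a) we use three lemmas, which are proved in the following subsections. The first passes to the surrogate gradients.

\begin{lemma}\label{lem:proj}
We have $w_t=\Pi_\Omega[y_{t,1}]$, and $\ip{\nabla f_t(w_t)}{w_t-u}\le\ip{g_t}{y_{t,1}-u}$ for all $u\in\Omega$.
\end{lemma}

The other two bound the regret of the expert and of the mixture at one level.

\begin{lemma}\label{lem:expert}
If $U\subseteq I$ is a union of consecutive active batches of level $i$, then
\[
\sum_{t\in U}\ip{g_t}{x_{t,i}-u_t}\le\frac{1+\zeta RP_I}{\eta_i}+\frac{\eta_i}2V_U .
\]
\end{lemma}

\begin{lemma}\label{lem:meta}
Let $U$ be a nonempty union of consecutive active batches of level $i$, and let $\epsilon_{t,i}$ be the value of $\epsilon$ used by that level in round $t$. Then
\begin{align}
\sum_{t\in U}\ip{g_t}{y_{t,i}-y_{t,i+1}}&\le\frac1{\lambda_i}+2\lambda_i\sum_{t\in U}\epsilon_{t,i}v_t,\label{eq:meta0}\\
\sum_{t\in U}\ip{g_t}{y_{t,i}-x_{t,i}}&\le\frac{\ln(1+1/\epsilon_{\max U,i})}{\lambda_i}+\frac{\zeta^6}2\lambda_iV_U.\label{eq:meta1}
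\end{align}
\end{lemma}

\paragraph{A bound for each level.} Put $L=\ln(W/V)$ and $K=2RP_I$. We claim that for every level $i$, with parameters $(k,B,\lambda,\eta)$,
\begin{equation}\label{eq:level}
\Lin_I\le\frac{\zeta^6}2\left(\frac L\lambda+\lambda V+\frac K\eta+\eta V\right)+C\left(\frac1\lambda+\sqrt V\right).
\end{equation}
Since $\Gamma$ is a finite set that depends only on $\delta$,
\begin{equation}\label{eq:geo}
2B+\frac1\eta+\sum_{j<i}\frac1{\lambda_j}\le C4^k\le\frac C\lambda .
\end{equation}
Let $U$ be the union of the active batches of level $i$ contained in $I$. The set $I\setminus U$ lies in the first and last batches that meet $I$, so it contributes at most $2B$ to $\Lin_I$. This proves \eqref{eq:level} if $U$ is empty. Otherwise, by Lemma~\ref{lem:proj}, the contribution of $U$ is at most
\begin{equation}\label{eq:decomp}
\sum_{j<i}\sum_{t\in U}\ip{g_t}{y_{t,j}-y_{t,j+1}}+\sum_{t\in U}\ip{g_t}{y_{t,i}-x_{t,i}}+\sum_{t\in U}\ip{g_t}{x_{t,i}-u_t}.
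\end{equation}

The set $U$ is also a union of consecutive active batches of each level $j<i$, so \eqref{eq:meta0} applies to the first term. Fix $t\in U$ with $v_t>0$, and put $\chi_j=\lambda_j\sqrt{V_{[1,t]}}$. If $t$ lies in the batch $J=[\tau+1,\tau+B_j]$ of level $j$, then $\lambda_j^2V_J\le4\gamma^2\le1$. Hence $1+\lambda_j^2V_{[1,\tau]}\ge\max\{1,\chi_j^2\}$, and
\[
\lambda_j\epsilon_{t,j}\le\min\{\chi_j,\chi_j^{-\delta}\}\big/\sqrt{V_{[1,t]}} .
\]
The numbers $\chi_j$ form $M$ geometric progressions of ratio $1/4$. Along each progression the minima sum to at most $4/3+(1-4^{-\delta})^{-1}$. Therefore
\[
\sum_{j<i}\lambda_j\sum_{t\in U}\epsilon_{t,j}v_t\le C\sum_{t\in U:\,v_t>0}\frac{v_t}{\sqrt{V_{[\min U,t]}}}\le2C\sqrt{V_U}.
\]
Together with \eqref{eq:geo}, this bounds the first term of \eqref{eq:decomp} by $C(1/\lambda+\sqrt V)$.

For the second term, use $1+\lambda^2W\le(W/V)(1+\lambda^2V)$ and $\ln(1+x^2)\le x$ for $x\ge0$. They give
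\[
\ln\Big(1+\frac1{\epsilon_{\max U,i}}\Big)\le\ln\frac2\delta+\frac{1+\delta}2\ln(1+\lambda^2W)\le\ln\frac2\delta+\frac\zeta2\big(L+\lambda\sqrt V\big).
\]
Insert this in \eqref{eq:meta1}, apply Lemma~\ref{lem:expert} to the third term, and use \eqref{eq:geo} again. This proves \eqref{eq:level}.

\paragraph{Choice of the level.} Let $Z=1+\sqrt L+\sqrt K$. If $Z/\sqrt V>\gamma$, then $V\le3(1+L+K)/\gamma^2$. The level with $k=0$ and $\lambda=\eta=\gamma$ gives $\Lin_I\le C(1+L+K)$. This suffices because $V\ge1$ and $K\le2P_I$.

Otherwise, choose $k\ge0$ with $\gamma/4<4^kZ/\sqrt V\le\gamma$, and let
\[
\lambda^*=\max\{\sqrt L,\delta Z\}/\sqrt V,\qquad \eta^*=\max\{\sqrt K,\delta Z\}/\sqrt V .
\]
Both $4^k\lambda^*$ and $4^k\eta^*$ lie in $[\delta\gamma/4,\gamma]$. By the definition of $\Gamma$, some level of scale $k$ has $\lambda\in[\lambda^*,\zeta\lambda^*]$ and $\eta\in[\eta^*,\zeta\eta^*]$. For this level, $1/\lambda\le\sqrt V/\delta$ and
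\[
\frac12\left(\frac L\lambda+\lambda V+\frac K\eta+\eta V\right)\le\zeta\big(\sqrt L+\sqrt K+2\delta Z\big)\sqrt V\le\zeta^2Z\sqrt V .
\]
So \eqref{eq:level} yields $\Lin_I\le\zeta^8(\sqrt L+\sqrt K)\sqrt V+C\sqrt V$. Restoring the units gives (a). \qed

\subsection{Proof of Lemma~\ref{lem:proj}}
By \eqref{eq:play} and \eqref{eq:surrogate},
\[
y_{t,1}=z_t-b_1h_t=w_t+e_t-b_1\nu_t=w_t+\theta\nu_t,\qquad \theta=[\|e_t\|-b_1]_+ .
\]
The vector $\nu_t$ is a nonnegative multiple of $e_t$, so it lies in the normal cone of $\Omega$ at $w_t$. This gives the first claim, and also $\ip{\nu_t}{w_t-u}\ge0$. Next,
\[
\ip{g_t}{y_{t,1}-u}=\ip{\nabla f_t(w_t)}{w_t-u}+\ip{\nu_t}{w_t-u}+\theta\ip{\nabla f_t(w_t)+\nu_t}{\nu_t}.
\]
If $\theta>0$, then $\|\nu_t\|=1\ge\|\nabla f_t(w_t)\|$. So the last term is nonnegative too. \qed

\subsection{Proof of Lemma~\ref{lem:expert}}
For an active batch $J$, expanding $\|g_J\|^2$ gives
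\begin{equation}\label{eq:Q}
2Q=\|g_J\|^2-\sum_{t\in J}\big(\|g_t-h_t\|^2-\|h_t\|^2\big)\ge\|g_J\|^2-V_J .
\end{equation}
Let $J_1,\dots,J_l$ be the batches in $U$. Let $\hat x_j$ be the point held during $J_j$, with $\hat x_{l+1}$ the result of the last update, and let $\bar u_j$ be the first comparator in $J_j$. Since projection is nonexpansive, \eqref{eq:Q} implies
\[
\sum_{t\in J_j}\ip{g_t}{x_{t,i}-\bar u_j}=\ip{g_{J_j}}{\hat x_j-\bar u_j}-\eta Q\le\frac{\|\hat x_j-\bar u_j\|^2-\|\hat x_{j+1}-\bar u_j\|^2}{2\eta}+\frac\eta2V_{J_j}.
\]
The numerators sum to
\[
\|\hat x_1-\bar u_1\|^2-\|\bar u_1\|^2-\|\hat x_{l+1}-\bar u_l\|^2+\|\bar u_l\|^2+2\sum_{j=2}^l\ip{\hat x_j}{\bar u_{j-1}-\bar u_j}\le2+2RP_I .
\]
Finally, $\sum_j\sum_{t\in J_j}\ip{g_t}{\bar u_j-u_t}\le2BP_I\le\delta RP_I/\eta$, because $2B\eta\le2\gamma\le\delta/2\le\delta R$. \qed

\subsection{Proof of Lemma~\ref{lem:meta}}
In the first three steps we fix an active batch $J=[\tau+1,\tau+B]$ of level $i$.

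\paragraph{Step 1: the next level has a small slope and stays near $\K$.} Since $\zeta^3(1+\delta)\le3$, every active level $j$ has $0\le p_j\eta_j+\beta_j\le4\gamma4^{-k_j}$. By \eqref{eq:ab},
\begin{equation}\label{eq:b}
0\le b_j\le4M\gamma\sum_{k\ge k_j}4^{-k}=\frac{\delta}{3B_j^2}\qquad\text{for every level } j.
\end{equation}
For $j>i$ let $\hat y_j=a_j-b_jS_\tau$, using the coefficients in force during $J$. If $j$ is dormant, then $\hat y_j=0\in\K$. If $j$ is active and its current batch starts at $\tau_j+1$, then $0\le\tau-\tau_j<B_j$ and
\[
\hat y_j=(1-p_j)\hat y_{j+1}+p_j\hat x_j-(p_j\eta_j+\beta_j)(S_\tau-S_{\tau_j}).
\]
The last term has norm at most $8\gamma2^{-k_j}$. The distance to $\K$ is a convex function, so by induction $\hat y_{i+1}$ is within $\sum_j8\gamma2^{-k_j}\le16M\gamma=\delta$ of $\K$. Hence $\|\hat y_{i+1}-\hat x\|\le1+\delta$. Both $b_{i+1}$ and $\eta$ lie in $[0,\delta/(3B^2)]$, so \eqref{eq:fast} gives
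\begin{equation}\label{eq:rho}
|\rho|\le(1+\delta)\|g_J\|+\frac{\delta}{3B^2}|Q| .
\end{equation}

\paragraph{Step 2: the correction pays for the delay.} Let $\xi=\lambda\rho$ and $\phi=1+\xi+\zeta^3\lambda^2Q$. We show that
\begin{equation}\label{eq:key}
\phi>0\qquad\text{and}\qquad \xi\le\ln\phi+\tfrac12\zeta^5\lambda^2V_J .
\end{equation}
We have $\|g_J\|\le2B$, $V_J\le4B$ and $\|c_t\|\le2B$, and hence $|Q|\le4B^2$. So $|\rho|\le3B$ by \eqref{eq:rho}. As $\lambda\le\gamma/B^2$, it follows that
\[
|\xi|\le3\gamma\le\delta,\qquad \omega:=\tfrac12\zeta^4\lambda^2V_J\le6\gamma^2\le\delta .
\]
Let $N=2Q+V_J$, so that $N\ge\|g_J\|^2$ by \eqref{eq:Q}. Multiplying $|Q|\le(N+V_J)/2$ by $|Q|\le4B^2$ gives $Q^2\le2B^2(N+V_J)$. Then \eqref{eq:rho} implies $|\rho|\le(1+2\delta)\sqrt N+\delta\sqrt{V_J}$. By the Cauchy--Schwarz inequality,
\[
\rho^2\le(1+3\delta)\big((1+2\delta)N+\delta V_J\big)\le\zeta^2(N+\delta V_J).
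\]
Consequently
\[
\zeta^3\lambda^2Q=\tfrac12\zeta^3\lambda^2\big((N+\delta V_J)-(1+\delta)V_J\big)\ge\tfrac12\zeta\xi^2-\omega .
\]
For $|\xi|\le1$ we have $e^\xi\le1+\xi+\frac12(1+|\xi|)\xi^2$. Thus $\phi\ge e^\xi-\omega\ge1-2\delta\ge1/\zeta$. By concavity of the logarithm,
\[
\xi-\ln\phi\le\ln e^\xi-\ln(e^\xi-\omega)\le\frac{\omega}{e^\xi-\omega}\le\zeta\omega ,
\]
which is \eqref{eq:key}.

\paragraph{Step 3: one batch.} For $\sigma\in\{0,1\}$ and $q>-\epsilon$, define
\[
\Psi_\sigma(q,\epsilon)=\int_q^\sigma\frac{\sigma-x}{x+\epsilon}\,dx .
\]
This is the integral of $|\sigma-x|/(x+\epsilon)$ over the segment between $q$ and $\sigma$. It is therefore nonnegative, and it does not increase when $q$ is projected onto $[0,1]$. By \eqref{eq:pred},
\[
\mathcal R_\sigma:=\sum_{t\in J}\ip{g_t}{y_{t,i}-(1-\sigma)y_{t,i+1}-\sigma x_{t,i}}=(\sigma-p)\rho-\beta Q .
\]
By the definition of $\beta$, this means $\lambda\mathcal R_\sigma=(\sigma+\epsilon)\xi-(p+\epsilon)(\phi-1)$. On the other hand, for $\tilde p=(p+\epsilon)\phi-\epsilon>-\epsilon$, direct integration gives
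\[
\Psi_\sigma(p,\epsilon)-\Psi_\sigma(\tilde p,\epsilon)=(\sigma+\epsilon)\ln\phi-(p+\epsilon)(\phi-1).
\]
The next weight is $p^+=\Pi_{[0,1]}[\tilde p]$. So \eqref{eq:key} yields
\begin{equation}\label{eq:batch}
\lambda\mathcal R_\sigma\le\Psi_\sigma(p,\epsilon)-\Psi_\sigma(p^+,\epsilon)+\tfrac12\zeta^5(\sigma+\epsilon)\lambda^2V_J .
\end{equation}

\paragraph{Step 4: summing over batches.} Let $p^{(j)}$ and $\epsilon^{(j)}$, $j=1,\dots,l$, be the values in the successive batches of $U$. The sequence $\epsilon^{(j)}$ is nonincreasing. The $\Psi_\sigma$ terms in \eqref{eq:batch} sum to at most
\[
\Psi_\sigma(p^{(1)},\epsilon^{(1)})+\sum_{j=2}^l\Big(\Psi_\sigma(p^{(j)},\epsilon^{(j)})-\Psi_\sigma(p^{(j)},\epsilon^{(j-1)})\Big).
\]
Each of these $l$ terms is the integral of a nonnegative function over the segment between $p^{(j)}$ and $\sigma$. It can only grow when $p^{(j)}$ is replaced by $1-\sigma$. After this replacement the sum telescopes to $\Psi_\sigma(1-\sigma,\epsilon^{(l)})$. Moreover,
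\[
\Psi_0(1,\epsilon)\le1,\qquad \Psi_1(0,\epsilon)\le\ln(1+1/\epsilon).
\]
Taking $\sigma=0$ and using $\zeta^5\le4$ gives \eqref{eq:meta0}. Taking $\sigma=1$ and using $1+\epsilon\le\zeta$ gives \eqref{eq:meta1}. \qed

\subsection{Proof of Corollary~\ref{cor:worst}}
By \eqref{eq:v}, when $m_t=0$ we may take $V=G^2n$ and $W=G^2s$ in Theorem~\ref{thm:main}. For arbitrary hints we may take $V=4G^2n$ and $W=4G^2s$. Let $x=\ln(s/n)+P_I/D$. If $x\le n$, then $x\le\sqrt{nx}$ and the second claim follows. If $x>n$, then $\Reg_I\le GDn\le GD\sqrt{nx}$. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}
(a) In normalized units the gradients are $1$-Lipschitz. By Lemma~\ref{lem:proj} and \eqref{eq:b},
\[
\|w_t-\Pi_\Omega[z_t]\|\le\|y_{t,1}-z_t\|=b_1\|h_t\|\le\delta\|h_t\| .
\]
Hence $\|g_t-h_t\|=\|\nabla f_t(w_t)-m_t\|\le\Delta_t+\delta\|h_t\|$, and
\[
v_t\le\max_{x\ge0}\big((\Delta_t+\delta x)^2-x^2\big)=\frac{\Delta_t^2}{1-\delta^2}\le\zeta\Delta_t^2 .
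\]
So the stated $V$ and $W$ are admissible.

(b) We use the Bregman divergence cancellation of \citet{Yan24} and \citet{Xie26}. For a nonnegative, convex and $H$-smooth function $f$ on $\mathbb R^d$, it is standard that
\[
\|\nabla f(w)\|^2\le2Hf(w),\qquad \|\nabla f(w)-\nabla f(u)\|^2\le2H\big(f(u)-f(w)-\ip{\nabla f(w)}{u-w}\big).
\]
The first inequality and \eqref{eq:v} give $V_J=O(1+\sum_{t\in J}f_t(w_t))$ for every interval $J$. Apply Theorem~\ref{thm:main} on $[1,s]$ with the best fixed comparator and $V=W=G^2+V_{[1,s]}$. We get $V_{[1,s]}=O(F+\sqrt{V_{[1,s]}})$, and so $V_{[1,s]}=O(F)$.

We may assume $\Reg_I\ge0$. Then $V_I=O(1+\sum_{t\in I}f_t(u_t)+\Lin_I)$. For $t>r$, split $\nabla f_t(w_t)-\nabla f_{t-1}(w_{t-1})$ into four differences through the points $\nabla f_t(u_t)$, $\nabla f_{t-1}(u_t)$ and $\nabla f_{t-1}(u_{t-1})$. The squared norms of the two inner differences are at most $\Delta_t^2$ and $H^2D\|u_t-u_{t-1}\|$. By the second inequality, those of the two outer differences sum over $t$ to at most $4H(\Lin_I-\Reg_I)$. Thus $V_I=O(E_I+P_I+\Lin_I)$ as well.

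For a large enough constant $c$, we may therefore take $V=c(X+P_I+\Lin_I)$ and $W=V+cF$. Since $W/V\le1+F/X$ and $P_I\le\Lambda$, Theorem~\ref{thm:main} gives
\[
\Lin_I=O\big(\sqrt{\Lambda(X+\Lin_I)}+\Lambda\big).
\]
Solving for $\Lin_I$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Choose $u^0,u^1\in\Omega$ at distance $1$, and let $x(w)=\ip{w-u^0}{u^1-u^0}$. Since the diameter is $1$, both $x(w)$ and $1-x(w)=\ip{u^1-w}{u^1-u^0}$ are at most $1$ on $\Omega$. So $x_t:=x(w_t)\in[0,1]$. We use the losses $f_t(w)=-\sigma_t\ip{w}{u^1-u^0}$ with independent random signs $\sigma_t$. The regret in round $t$ is $\sigma_t(x(u_t)-x_t)$, and $x_t$ is independent of $\sigma_t$. It suffices to prove each bound on average over the signs. Fix $\kappa\in(0,1)$, which we let tend to zero at the end.

\paragraph{Part (a).} Under the law $\mathbb P$, let all signs have mean $-\mu_0$, where $\mu_0=1/\sqrt n$. The hypothesis, applied to the comparator $u^0$, gives $\mu_0\sum_{t\le T}\E_{\mathbb P}x_t\le\alpha\sqrt T$. There are at least $T/(2n)$ disjoint intervals of length $n$ in $[1,T]$. On one of them, say $I$, the average $\bar x=\frac1n\sum_{t\in I}x_t$ satisfies
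\[
\E_{\mathbb P}\,\bar x\le2\alpha\sqrt{n/T}=2\alpha e^{-L/2}.
\]
Under the law $\mathbb Q$, change the mean of the signs in $I$ to $\mu=(1-\kappa)\sqrt{L/n}$. The log-likelihood ratio is
\[
Y=\ln\frac{d\mathbb Q}{d\mathbb P}=\sum_{t\in I}\ln\frac{1+\mu\sigma_t}{1-\mu_0\sigma_t}.
\]
Since $\mu\to0$ and $\mu_0=o(\mu)$, each summand has $\mathbb Q$-mean $(1+o(1))\mu^2/2$ and variance $O(\mu^2)$. So $Y$ has mean $(1+o(1))(1-\kappa)^2L/2$ and variance $O(L)$. Chebyshev's inequality gives $\mathbb Q(Y>(1-\kappa)L/2)=o(1)$. Therefore
\[
\E_{\mathbb Q}\,\bar x\le e^{(1-\kappa)L/2}\,\E_{\mathbb P}\,\bar x+o(1)\le2\alpha e^{-\kappa L/2}+o(1)=o(1).
\]
Under $\mathbb Q$, the expected regret on $I$ against $u^1$ is $\mu n(1-\E_{\mathbb Q}\,\bar x)=(1-\kappa-o(1))\sqrt{nL}$.

\paragraph{Part (b).} Use zero losses before $I$, and uniform signs from the start of $I$, continued indefinitely. The learner's term $\sum_{t\in I}\sigma_tx_t$ has mean zero. Let $K$ be the largest even integer not exceeding $P$, and let $\theta=\lfloor(1-\kappa)\sqrt{n/K}\rfloor$. Both tend to infinity.

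We cut the random walk with steps $\sigma_t$ into phases, as is done in the study of truncated variation \citep{Lochowski13}. An odd phase ends when the walk is $\theta$ above its minimum in that phase. An even phase ends when it is $\theta$ below its maximum in that phase. By symmetry and the strong Markov property, the phase lengths are independent and identically distributed.

If $Z_j$ is the distance from the running extremum after $j$ steps of a phase, then $Z_j(Z_j+1)-j$ is a martingale. So a phase has mean length $\theta(\theta+1)$, and its expected remaining length from any state is at most this. By Markov's inequality, the length exceeds $2j\theta(\theta+1)$ with probability at most $2^{-j}$. Its variance is thus $O(\theta^4)$. The total length of $K$ phases has mean $(1+o(1))(1-\kappa)^2n$ and variance $O(n^2/K)$. Hence the event $\mathcal E$ that they all end within $I$ has probability $1-o(1)$.

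Outside $\mathcal E$, take $u_t=u^0$ throughout. On $\mathcal E$, in an odd phase take $u^0$ until the minimum is reached, and $u^1$ for the later steps. In an even phase take $u^1$ until the maximum is reached, and $u^0$ for the later steps. After phase $K$, stay at $u^0$. There are at most $K$ switches, so $P_I\le P$.

On $\mathcal E$, an odd phase contributes $\theta$ to $\sum_t\sigma_tx(u_t)$, and an even phase contributes $\theta$ plus its net displacement. Let $Y'$ be the total displacement of the first $K/2$ even phases. By Wald's identities, $\E Y'^2=K\theta(\theta+1)/2\le n$. The expected regret is therefore at least
\[
K\theta\Pr(\mathcal E)-\E|Y'|\ge(1-o(1))K\theta-\sqrt n=(1-\kappa-o(1))\sqrt{Pn}.
\]
This completes the proof. \qed

\section{Conclusion and Future Work}
Dynamic regret can be minimized on all intervals within a constant factor of the running time of gradient descent. The same algorithm comes arbitrarily close to the optimal constant for the cost of not knowing the interval. On symmetric domains it does so for the cost of a moving comparator too. It also adapts to gradient variation with only the logarithm of a ratio.

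Some questions remain. The two constants are shown to be sharp separately. When $\ln(s/n)$ and $P_I/D$ are comparable, our upper bound is the sum of two terms and our lower bound is their maximum, which leaves a factor of up to two. On asymmetric domains the path-length term has a gap of $\sqrt{2R/D}\le\sqrt2$. Finally, the time bound is amortized, as round $t$ may cost $O(d\log t)$, and we do not know whether the logarithmic memory is necessary.

\end{document}
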